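# Escape Times and Escape Routes of the LMS Algorithm with a Random Tapped Delay Line Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long the parameter error of a fixed gain LMS filter takes to reach a large size $M$, and what it looks like on the way. The filter has $d\ge2$ taps and gain $\mu<2/d$. Its input is i.i.d. with a positive Lipschitz density on $[-1,1]$, and the noise is i.i.d., symmetric and independent of the input. For every noise law with $E\exp|n|^p<\infty$ for some $p>2$, we determine the logarithm of the mean escape time to within $O(M^{2-\eta})$, $\eta>0$. For bounded noise of amplitude $b$ it is asymptotic to $(2-\mu d)M^2\log M/(\mu b^2)$. Under the same assumptions the escape has a definite shape: during all but a vanishing fraction of the final climb, the error is nearly proportional to a binomial filter $(1\pm z)^{d-1}$. We also find the leading exponent for gaussian and for heavier Weibull-type noise.

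**Keywords.** LMS algorithm, escape time, large deviations, parameter drift, Mahler measure.

## INTRODUCTION

An adaptive estimator with fixed gain never stops responding to noise, and its error may eventually leave any acceptable region. Bitmead, Anderson and Guo [1] estimated the time that the LMS algorithm takes to do so. They named two possible causes: one large noise sample, or a run of smaller samples acting together. For noise with tails $\exp(-x^\gamma)$, and under a deterministic excitation condition, their bounds show that the mean time to leave a ball of radius $M$ has a logarithm of order $M^\gamma$. Under that condition, bounded noise never drives the error out of a large ball.

They also showed that for small gain the error covariance is nearly a multiple of the identity. Second moments therefore single out no direction. This suggests a question which does not appear to have been raised: *when an LMS filter with random input does fail, which error does it make?*

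We answer it for the transversal filter with bounded i.i.d. input and symmetric noise with tails $O(\exp(-x^\gamma))$, $\gamma>2$. The logarithm of the escape time is then of order at most $M^2\log M$, even if the noise is bounded, and neither of the two causes above is responsible. Instead, the input stays for a long time near its extreme values and almost in the null space of the error, and the error grows slowly. The errors for which this is least improbable are those of smallest Mahler measure for their norm. These are the binomial filters.

Slow growth of this kind is known from the work of Sethares et al. [2] on deterministic, poorly exciting inputs. Our concern is its probability under an input which is exciting on average. The large deviation methods of [3] apply as $\mu\to0$. For fixed gain there are upper bounds on tails, including sub-gaussian ones [4,5], and there are precise results when the tails are power laws [6,7].

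The closest precedents are the theorems on scalar perpetuities with thin tails [8,9,10]. There, exponents of the form $x\log x$ arise from long runs of multipliers near one, and we borrow that idea. Those theorems concern scalar recursions with independent coefficients. Here successive regressors overlap, the norm of the error is not a Markov chain, and the direction has to be found as part of the problem. We know of no earlier determination of the exponent or the direction in this setting.

Section 1 sets out the model and two elementary tools. Section 2 states the results, first for light noise and then for gaussian and heavier noise. The longer proofs are in the Appendix.

## 1. ENERGY PROPERTIES OF THE LMS ALGORITHM

With noise $n_k$ and prediction error $e_k$, the parameter error obeys

$$\theta_{k+1}=\theta_k+\mu X_ke_k,\qquad e_k=n_k-X_k'\theta_k,\qquad X_k=(u_k,\dots,u_{k-d+1})'. \tag{1.1}$$

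**Assumption 1:** $d\ge2$, $0<\mu d<2$, and $\theta_0$ is deterministic. The inputs $u_k$ are i.i.d. on $[-1,1]$, with a density $f$ which is Lipschitz and strictly positive on that closed interval. The noise is i.i.d., symmetric and independent of the input, with variance $\sigma^2\in(0,\infty)$.

**Assumption 2:** $E\exp(|n_k|^p)<\infty$ for some $p>2$.

Assumption 1 holds throughout. Assumption 2 allows discrete noise and requires no regularity of the tail. After rescaling, the gain restriction in [1] corresponds to $\mu d<1$.

### The energy identity

Put

$$a=2-\mu d,\qquad a_k=2-\mu\|X_k\|^2\in[a,2],\qquad \kappa=\mu/a .$$

Squaring (1.1) gives a form of the familiar energy relation (see [11]):

$$\|\theta_{k+1}\|^2-\|\theta_k\|^2=\mu e_k(2n_k-a_ke_k)=\frac{\mu}{a_k}\left[n_k^2-(n_k-a_ke_k)^2\right]\le\kappa n_k^2. \tag{1.2}$$

Also $\|I-\mu X_kX_k'\|\le1$. Thus the recursion is *nonexpansive*: two solutions driven by the same data never move apart.

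### The Mahler measure

Identify a nonzero $v\in\mathbb R^d$ with the polynomial $v(z)=\sum_{j=0}^{d-1}v_jz^j$. Its Mahler measure

$$H(v)=\exp\left(\frac1{2\pi}\int_0^{2\pi}\log|v(e^{it})|\,dt\right)$$

is a continuous function of $v$. Let

$$B=\binom{2d-2}{d-1}^{1/2},\qquad \beta(z)=\frac{(1-z)^{d-1}}{B},\qquad \mathcal B=\{\pm\beta(z),\ \pm\beta(-z)\}.$$

The four elements of $\mathcal B$ are unit vectors. The following facts are classical [12,13].

**Lemma 1.1:** (i) If $\|v\|=1$, then $H(v)\ge1/B$, with equality only for $v\in\mathcal B$.

(ii) Let $T$ be the $r\times(r+d-1)$ matrix which maps the inputs to $r$ consecutive values of $v'X_k$. Then $\det TT'\ge H(v)^{2r}$. The least singular value of $T$ is at least $c\|v\|r^{1-d}$, where $c>0$ depends only on $d$.

*Proof:* (i) Expressing the coefficients through the zeros gives $|v_j|\le\binom{d-1}{j}H(v)$, and the squares of these binomial coefficients sum to $B^2$. Equality for $j=0$ and $j=d-1$ puts all zeros on the unit circle. Equality for $j=1$ then makes them coincide.

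(ii) $TT'$ is the Toeplitz matrix with symbol $|v|^2$. By reflecting zeros in the unit circle we may assume that $v(z)=H(v)\prod_j(1-w_jz)$ with $|w_j|\le1$. Then $T$ has a triangular minor equal to $H(v)^r$, and the Cauchy–Binet formula gives the first claim. Moreover $|v|\ge cH(v)r^{1-d}$ on the circle, outside $d-1$ arcs of total normalized length $1/(2r)$. A polynomial of degree less than $r$ has at most half of its squared $L^2$ norm on these arcs. With (i), this gives the second claim. □

### The exponent

Put $f_*=\max\{f(1),f(-1)\}$ and, for a noise sample $n$,

$$\Gamma(\lambda)=E\int_{\mathbb R}\exp[\lambda\mu x(2n-ax)]\,dx=\sqrt{\frac{\pi}{\lambda\mu a}}\;E\exp(\lambda\kappa n^2). \tag{1.3}$$

Under Assumption 2 this is finite for all $\lambda>0$. Exponential tilting increases the mean of $n^2$, so

$$(\log\Gamma)'(\lambda)\ge\kappa\sigma^2/2\qquad\text{for }\lambda\ge\lambda_0=1/(\kappa\sigma^2). \tag{1.4}$$

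Define

$$\lambda(s)=\inf\{\lambda\ge\lambda_0:\ f_*B\,\Gamma(\lambda)\ge\sqrt s\},\qquad \Psi(M)=\int_0^{M^2}\lambda(s)\,ds. \tag{1.5}$$

Then $\lambda(s)\to\infty$, and for large $s$

$$f_*B\,\Gamma(\lambda(s))=\sqrt s,\qquad \lambda(s)\le C\log s,\qquad 0\le\lambda'(s)\le C/s. \tag{1.6}$$

## 2. ESCAPE TIMES AND ESCAPE ROUTES

Let $\tau_M=\inf\{k:\|\theta_k\|>M\}$. All limits are taken with $\mu$, $d$, $\theta_0$ and the signal distributions fixed.

### 2.1 Behaviour with noise lighter than gaussian

**Theorem 2.1:** Under Assumptions 1 and 2 there is $\eta>0$ such that, as $M\to\infty$,

$$\log E\tau_M=\Psi(M)+O(M^{2-\eta}). \tag{2.1}$$

The same expansion holds almost surely for $\log\tau_M$. It also holds for $-\log P(\|\theta_k\|>M)$, uniformly in $k\ge M^3$.

**Corollary 2.2:** Under Assumption 1:

(i) If $b=\operatorname{ess\,sup}|n_k|<\infty$, then

$$\log E\tau_M\sim\frac{2-\mu d}{\mu b^2}M^2\log M,\qquad \max_{j\le k}\|\theta_j\|^2\sim\frac{2\mu b^2}{2-\mu d}\,\frac{\log k}{\log\log k}\quad\text{a.s.} \tag{2.2}$$

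(ii) If $n_k=\pm b$, then

$$\log E\tau_M=\frac{M^2}{\kappa b^2}\left[\log\frac{aM\sqrt{\log M}}{bf_*B\sqrt{\pi e}}+o(1)\right]. \tag{2.3}$$

(iii) If $-\log P(|n_k|>x)\sim(x/b)^\gamma$ with $\gamma>2$, then

$$\log E\tau_M\sim\frac{\gamma M^2}{2\kappa b^2}\left(\frac{2\log M}{\gamma-2}\right)^{1-2/\gamma}. \tag{2.4}$$

*Proof:* As $t\to\infty$, $\log E\exp(tn^2)$ is asymptotic to $tb^2$ in (i) and equal to $tb^2$ in (ii). In (iii), Laplace's method shows that it is asymptotic to $\sup_{y\ge0}(tb^2y-y^{\gamma/2})$. Solve (1.6) for $\lambda(s)$ and integrate. The second part of (2.2) follows by inverting $\log\tau_M\sim\Psi(M)$. □

**Remark:** In case (i) the upper bound of [1, Theorem 2.3] is infinite for large $M$. In case (iii) it has exponent $M^\gamma$, as does the lower bound of [1, Theorem 2.8] under deterministic excitation. Thus random and deterministic excitation give escape exponents of different orders.

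We now describe the route. The *final climb* consists of the times $k<\tau_M$ from the last one at which $\|\theta_k\|\le2\sqrt M$ onwards. Call a time $k$ *$\delta$-regular* if

$$\operatorname{dist}\left(\frac{\theta_k}{\|\theta_k\|},\mathcal B\right)\le\delta,\qquad |u_k|\ge1-\delta,\qquad \left|e_k-\frac{n_k}{a_k}\right|\le\delta. \tag{2.5}$$

**Theorem 2.3:** Under Assumptions 1 and 2, fix $\delta\in(0,1)$ and let $M\to\infty$. With probability tending to one, the final climb lasts at least $M^{2-\delta}$ steps. The fraction of its times which are $\delta$-regular tends to one in probability.

**Remark:** The role of the binomial filter can be explained as follows. By (1.2), a large error grows only while $X_k'\theta_k$ is comparable with the noise. Keeping the output of the filter $\theta$ so small for $r$ steps confines the input to a set of volume roughly $H(\theta)^{-r}$. By Lemma 1.1 this volume is largest, for given $\|\theta\|$, in the directions $\mathcal B$.

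**Remark:** If $\mu d<1$, then $a_k>1$. At regular times the prediction error is therefore, up to $\delta$, smaller in modulus than the noise itself, although the parameter error is very large.

### 2.2 Behaviour with gaussian and heavier noise

The next result shows that the new mechanism takes over exactly at the gaussian tail.

**Theorem 2.4:** Under Assumption 1, suppose either that $-\log P(|n_k|>x)\sim(x/b)^\gamma$ with $0<\gamma<2$, or that the noise is gaussian, in which case put $\gamma=2$ and $b^2=2\sigma^2$. Let $q=\gamma/(\gamma-1)$ if $\gamma>1$, and $q=\infty$ otherwise. Let $D$ be the $\ell^q$ norm of the sequence $\{\mu\sqrt d\,(1-\mu d)^j\}_{j\ge0}$. Then

$$\log E\tau_M\sim\left(\frac{M}{bD}\right)^\gamma. \tag{2.6}$$

**Remark:** The proof attains (2.6) with a single spike when $\gamma\le1$, and with a short run of aligned samples when $1<\gamma\le2$. These are the two mechanisms proposed in [1].

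## 3. CONCLUSIONS

For the transversal LMS filter of Assumption 1 and noise tails $\exp(-x^\gamma)$, there are three regimes. The escape exponent is attained by a spike for $\gamma\le1$ and by aligned noise for $1<\gamma<2$. For $\gamma>2$, and for bounded noise, it is attained by a slow climb along a binomial filter. In this last regime a lighter noise tail improves the exponent only by a logarithmic factor.

The results are asymptotic in $M$, and we have not estimated how large $M$ must be. Theorem 2.3 describes almost all of the climb, but makes no assertion about the single instant $\tau_M$. Correlated inputs, finite input alphabets and feedback are not covered.

## APPENDIX

Until the proof of Theorem 2.4, Assumption 2 is in force and $M$ is large. The letters $c,C$ denote positive constants independent of $M$. The $\sigma$-field $F_t$ is generated by the data before time $t$.

We use blocks of length $m$, where $m$ is a multiple of $2^d$ and $m\sim M^\nu$. The exponents in the finitely many powers $m^C$ below do not depend on $\nu$. We fix $\nu>0$ so small that all these powers are at most $M^{1/8}$.

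By (1.6) and Assumption 2, for $0\le\lambda\le\lambda(4M^2)$ and $x\ge\sqrt m$,

$$E\exp(\lambda\kappa n^2)\le M^2,\qquad E[\exp(\lambda\kappa n^2);\,|n|>x]\le\exp(-x^2). \tag{A1}$$

### An upper bound on the probability of escape

Set $W(s)=0$ for $s\le M$, and

$$W(s)=\int_M^s\left[\lambda(\min\{t,M^2\})-m^{-1/2}\right]dt\qquad(s\ge M).$$

Then $W(M^2)=\Psi(M)-O(M^2m^{-1/2})$. Fix $\delta\in(0,1)$, and let $I_k$ be the indicator that $k$ is not $\delta$-regular.

**Lemma A.1:** There is $h_\delta\in(0,1]$ such that, for $h\in\{0,h_\delta\}$, on the event $\|\theta_t\|^2\ge2M$,

$$E\left[\exp\Big(W(\|\theta_{t+m}\|^2)-W(\|\theta_t\|^2)+h\sum_{k=t}^{t+m-1}(I_k-\delta)\Big)\,\Big|\,F_t\right]\le\frac12. \tag{A2}$$

*Proof:* Relabel time so that $t=0$, and put $R=\|\theta_0\|$.

*Step 1: large signals.* By (1.2) and (A1), the event that some $|n_k|>m$ contributes at most $M^{Cm}\exp(-m^2)=o(1)$. If all $|n_k|\le m$ and some $|e_k|>m^2$, then by (1.2) the energy falls by at least $m^3$. So does $W$, and this event also contributes $o(1)$.

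It remains to treat the event that $|n_k|\le m$ and $|e_k|\le m^2$ throughout the block. There $\|\theta_k-\theta_0\|\le Cm^3$, and the energy changes by $O(m^5)$. Put $\lambda=W'(R^2)$. By (1.6), the increment of $W$ is at most

$$1+\lambda\sum_{k=0}^{m-1}\mu e_k(2n_k-a_ke_k).$$

For $k<d-1$ we bound the terms of this sum by $\kappa n_k^2$. These noise samples will not appear again, and by (A1) they cost a factor $M^C$.

*Step 2: a change of variables.* The remaining $r=m-d+1$ regressors involve only the fresh inputs $u=(u_0,\dots,u_{m-1})$. Cover the possible values of $\theta_{d-1}$ by $M^C$ balls of radius $1/M$. Consider the event that $\theta_{d-1}$ lies in one of them, with centre $v$. Then $\|v\|=R+O(m^3)$.

Write $e,n\in\mathbb R^r$ for the errors and noise samples with $d-1\le k<m$. Let $T$ be the matrix of Lemma 1.1 for $v$, and let $L(u)$ be strictly lower triangular with entries $\mu X_k'X_j$, $j<k$. By (1.1),

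$$(I+L(u))e=n-Tu+O(\sqrt m/M). \tag{A3}$$

The matrix $(I+L(u))^{-1}$ maps noise to prediction error for the algorithm started at zero. Summing (1.2) shows that its norm is at most $C$.

By (A3), $\|Tu\|\le m^C$. Slice the cube $[-1,1]^m$ by the affine spaces parallel to $(\ker T)^\perp$. They are indexed by a subset of the $(d-1)$-dimensional space $\ker T$ of volume at most $m^C$. In each slice, the points with $\|Tu\|\le m^C$ form a set of diameter at most $m^C/R$, by Lemma 1.1. If this set is nonempty, choose a point $u^*$ in it, without reference to the noise. Let $a_k^*$ be the corresponding values of $a_k$, and put

$$x=(I+L(u^*))^{-1}(n-Tu).$$

Then $\|x-e\|\le m^C/\sqrt M$. We may therefore replace $e_k,a_k,f(u_k)$ by $x_k,a_k^*,f(u_k^*)$, at the cost of a bounded factor overall. Similarly $I_k\le I^{(1)}+I_k^{(2)}+I_k^{(3)}$, where these are the indicators of

$$\operatorname{dist}(v/\|v\|,\mathcal B)>\delta/2,\qquad |u_k^*|<1-\delta/2,\qquad |x_k-n_k/a_k^*|>\delta/2 .$$

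For fixed $n$, the map $u\mapsto x$ on the slice is affine, with Jacobian $(\det TT')^{1/2}\ge H(v)^r$. Extend the integral over $x$ to $\mathbb R^r$. It then factorizes, and the slice contributes at most

$$CH(v)^{-r}\prod_{k=d-1}^{m-1}f(u_k^*)\;E\!\int\exp\left[\lambda\mu x_k(2n_k-a_k^*x_k)+h\big(I^{(1)}+I_k^{(2)}+I_k^{(3)}-\delta\big)\right]dx_k. \tag{A4}$$

*Step 3: the three indicators.* By Lemma 1.1(i) and compactness, we can choose $h_\delta$ so that

$$H(v)\ge\|v\|B^{-1}\exp(hI^{(1)}).$$

The integral in $x_k$ is gaussian, centred at $n_k/a_k^*$, with variance $O(1/\lambda)\to0$. Hence $I_k^{(3)}$ increases it by a factor of at most $\exp(h\delta)$.

Finally, let $\Gamma_k$ be (1.3) with $a_k^*$ in place of $a$, and so with $\mu/a_k^*$ in place of $\kappa$. We have $a_k^*-a\ge\mu(1-|u_k^*|)$, the derivative of $t\mapsto\log E\exp(tn^2)$ is at least $\sigma^2$, and $\log f$ is Lipschitz. Therefore

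$$f(u_k^*)\Gamma_k\le f_*\Gamma(\lambda)\exp[-(c\lambda-C)(1-|u_k^*|)]\le f_*\Gamma(\lambda)\exp(-hI_k^{(2)}).$$

Thus (A4) is at most $C(f_*B\Gamma(\lambda)/R)^r$. By (1.4), (1.6) and the definition of $W$, this is at most $C\exp(-c\sqrt m)$. The slices, the balls and the first $d-1$ steps multiply this by $M^C$, and the result tends to zero. □

Let block $i$ consist of the steps $im,\dots,(i+1)m-1$. For $j,J\ge0$, let $\mathcal E(j,J)$ be the event that

- $\|\theta_{jm}\|^2<2M$,
- $\|\theta_{im}\|^2\ge2M$ for $j<i\le j+J$, and
- $\|\theta_k\|>M$ for some $k$ with $(j+J)m<k\le(j+J+1)m$.

Call the blocks strictly between $j$ and $j+J$ *interior*. Let $Z$ be the sum of $I_k-\delta$ over the last $J'$ interior blocks, for any fixed $J'\ge0$.

Apply (1.2) and (A1) to blocks $j$ and $j+J$. Apply Lemma A.1 to each interior block, with $h=h_\delta$ on the last $J'$ of them and $h=0$ on the others. This gives

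$$E[\exp(h_\delta Z);\mathcal E(j,J)]\le2^{1-J}M^{4m}\exp[W(2M)-W(M^2)]\le2^{-J}\exp[-\Psi(M)+M^{2-\nu/3}]. \tag{A5}$$

Taking $J'=0$ and summing over $J$, with $j+J$ fixed, we obtain

$$\sup_kP(\|\theta_k\|>M)\le2\exp[-\Psi(M)+M^{2-\nu/3}]. \tag{A6}$$

### A lower bound on the probability of escape

By changing the signs of $u$ and $\theta$ if necessary, assume that $f_*=f(1)$. Put $\bar u=1-m^{-3}$ and $K=d+4$. Let $\mathbf 1=(1,\dots,1)'$, and let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Note that $\mathbf 1'\beta=0$. We say that the delay line is *at rest* when the last $d-1$ inputs are within $M^{-2}$ of $\bar u$.

The first lemma below increases the energy at the optimal cost. The second corrects the direction.

**Lemma A.2:** For each $R\in[\sqrt M,2M]$ there are a number $G\in[cm,Cm^3]$ and a set $\mathcal A_R$ of data blocks $(u_k,n_k)_{k=1}^m$, with

$$P(\mathcal A_R)\ge M^{-C}\exp[-\lambda(R^2)G],$$

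which has the following property. Suppose that the line starts at rest, that $|\mathbf 1'\theta_1|\le m^{-2}$, and that $\|\theta_1-R\beta\|\le Rm^{-K}$. Then, after any block in $\mathcal A_R$, the line is at rest and

$$|\mathbf 1'\theta_{m+1}|\le m^{-2},\qquad\|\Pi(\theta_{m+1}-\theta_1)\|\le m^K/R,\qquad\|\theta_{m+1}\|^2-\|\theta_1\|^2=G+O(1). \tag{A7}$$

*Proof: Step 1: target errors.* Put $\lambda=\lambda(R^2)$ and $\Delta(n,x)=\mu x(2n-ax)$. Consider independent pairs $(n_k,x_k)$ with law

$$Q(dn,dx)=\Gamma(\lambda)^{-1}\exp[\lambda\Delta(n,x)]\,P(dn)\,dx.$$

Both $Q$ and $\Delta$ are invariant under $(n,x)\mapsto(-n,-x)$. Under $Q$, the variable $n^2$ is stochastically larger than under $P$, and $x-n/a$ is centred gaussian with variance $O(1/\lambda)$.

Let $\ell=m/2^d$. By (A1) and the law of large numbers, with $Q$-probability at least $1/2$ a string of $\ell$ pairs has all entries bounded by $m$ and has $\sum\Delta\ge\kappa\sigma^2\ell/2$. For such strings the $2d+1$ numbers

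$$\sum_k\Delta(n_k,x_k),\qquad\sum_kk^jn_k,\qquad\sum_kk^jx_k\qquad(0\le j<d)$$

are bounded by $m^C$. By the pigeonhole principle, there is a set $A_0$ of these strings, of probability at least $M^{-C}$, on which each of the numbers varies by at most $M^{-3}$.

Define signs $\epsilon_i$ by $\sum_{i<2^d}\epsilon_iz^i=\prod_{j<d}(1-z^{2^j})$. This polynomial has a zero of order $d$ at $1$, which gives Prouhet's identities $\sum_i\epsilon_ii^j=0$ for $j<d$. Let

$$A=\epsilon_0A_0\times\cdots\times\epsilon_{2^d-1}A_0 .$$

This is a set of strings of length $m$, of $Q$-probability at least $M^{-C}$. On $A$ we have $\sum\Delta=G+O(M^{-3})$ for a constant $G\in[cm,Cm^3]$. Expanding $(i\ell+k)^j$ and using Prouhet's identities gives

$$\Big|\sum_{k=1}^mk^jn_k\Big|+\Big|\sum_{k=1}^mk^jx_k\Big|\le m^CM^{-3}\qquad(0\le j<d). \tag{A8}$$

*Step 2: the inputs.* For a string in $A$, define

$$\hat y_k=\mu d\bar u^2\sum_{j<k}x_j,\qquad w_k=n_k-x_k-\hat y_k,\qquad u_k=\bar u+\frac BR\sum_{j=1}^k\binom{k-j+d-2}{d-2}w_j. \tag{A9}$$

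If the preceding inputs equal $\bar u$, then $R\beta'X_k=w_k$. Also $|u_k-\bar u|\le Cm^{d+1}/R$, so that $u_k\in[-1,1]$. Let $\mathcal A_R$ be the resulting set of data blocks.

The binomial coefficient in (A9) is a polynomial in $j$ of degree $d-2$, which vanishes for $k<j\le k+d-2$. For the last $d-1$ values of $k$, the sum may therefore be extended to all $j\le m$. It is then a combination of the moments in (A8), with coefficients at most $m^C$. Hence the line ends at rest. Likewise $|\hat y_{m+1}|\le M^{-2}$.

For fixed noise, the map $x\mapsto u$ is affine and triangular, with diagonal entries $-B/R$. Since $f(u_k)\ge f_*(1-Cm^{-3})$,

$$P(\mathcal A_R)\ge\frac12\left(\frac{f_*B\Gamma(\lambda)}{R}\right)^mE_Q\left[\exp\Big(-\lambda\sum\Delta\Big);A\right]\ge M^{-C}\exp(-\lambda G),$$

where we used (1.6).

*Step 3: the algorithm follows the targets.* Put $y_k=\bar u\mathbf 1'\theta_k$. Then

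$$X_k'\theta_k=y_k+R\beta'X_k+(\theta_k-R\beta)'(X_k-\bar u\mathbf 1).$$

As long as $\|\theta_k-R\beta\|\le2Rm^{-K}$, this equals $y_k+w_k+O(m^{-3})$. Consequently

$$e_k=x_k-(y_k-\hat y_k)+O(m^{-3}),$$

$$y_{k+1}-\hat y_{k+1}=(1-\mu\bar u\mathbf 1'X_k)(y_k-\hat y_k)+O(m^{-3}).$$

The multiplier tends to $1-\mu d$, so its modulus is at most some $\rho<1$. Hence $|y_k-\hat y_k|\le\rho^{k-1}m^{-2}+Cm^{-3}$ and $e_k=x_k+O(m^{-2})$. In particular $\|\theta_{k+1}-\theta_1\|\le Cm^2\le Rm^{-K}$, so by induction these estimates hold throughout the block.

The first claim in (A7) follows at once. The second follows from $|e_k|\le2m$ and $\|\Pi X_k\|\le Cm^{d+1}/R$. For the third, note that $a_k=a+O(m^{-3})$, so each increment (1.2) equals $\Delta(n_k,x_k)+O(1/m)$. □

**Lemma A.3:** There is a string of at most $m^C$ inputs in $[-1,1]$, ending in $d-1$ copies of $\bar u$, with the following property. If it is preceded by $d-1$ copies of $\bar u$, the product $\Phi$ of its matrices $I-\mu X_kX_k'$ satisfies $\|\Phi-\beta\beta'\|\le m^{-3K}$.

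*Proof:* Let $S=m^{3K+1}$ and $\zeta_j=\exp(2\pi i(2j-d)/S)$ for $1\le j<d$. Take the real, $S$-periodic input

$$u_k=\frac{\bar u}{d-1}\sum_j\zeta_j^k.$$

Its regressors are orthogonal to the real unit vector $\tilde\beta$ obtained by normalizing $\prod_j(1-\zeta_jz)$, and $\|\tilde\beta-\beta\|\le C/S$.

Let $v\perp\tilde\beta$ be a unit vector. Its remainder on division by $\tilde\beta(z)$ has norm at least one. Lagrange interpolation therefore gives $\max_j|v(\zeta_j^{-1})|\ge S^{-C}$. By Parseval's identity, $\sum_{k=1}^S(v'X_k)^2\ge S^{-C}$.

Let $v_k$ be the noiseless solution of (1.1) with $v_1=v$. Since $|v'X_k|\le2\sum_{j\le k}|v_j'X_j|$, we also have $\sum_{k=1}^S(v_k'X_k)^2\ge S^{-C}$. By (1.2), one period contracts $\tilde\beta^\perp$ by a factor $1-S^{-C}$, and it fixes $\tilde\beta$. After polynomially many periods the product is within $1/S$ of $\tilde\beta\tilde\beta'$.

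Finally, $u_k=\bar u+O(1/S)$ within $d$ steps of a multiple of $S$. Replacing the $d-1$ preceding inputs and the $d-1$ final inputs by $\bar u$ therefore changes the product by $O(1/S)$. □

**Lemma A.4:** There is a deterministic $N\le CM^2$ such that, on the event $\|\theta_t\|\le M$,

$$P(\|\theta_{t+N}\|>M\mid F_t)\ge\exp[-\Psi(M)-M^{2-\nu/3}]. \tag{A10}$$

*Proof:* A *stage at radius $R$* has two parts. First come $J=\lfloor R^2m^{-3K}\rfloor$ blocks from $\mathcal A_R$. Then come inputs within $M^{-2}$ of the string of Lemma A.3, with noise bounded by $2\sigma$. Define $R_+>0$ by $R_+^2=R^2+JG$, so that $R_+\le R(1+1/m)$.

Each step of the second part has probability at least $cM^{-2}$, and there are at most $m^C\le J$ such steps. As $G\ge cm$, the stage lasts at most $C(R_+^2-R^2)$ steps and has probability at least

$$\exp\left[-\left(\lambda(R^2)+Cm^{-1}\log M\right)(R_+^2-R^2)\right]. \tag{A11}$$

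Start the stage at $\theta=R\beta$, with the line at rest. By induction, Lemma A.2 applies to all $J$ blocks. After them,

$$\|\theta-R\beta\|\le2Rm^{-2K},\qquad\|\theta\|^2=R_+^2+O(J).$$

Since $\|\theta\|^2-(\beta'\theta)^2\le4R^2m^{-4K}\le J$, we have $\beta'\theta=R_++O(J/R)$. By Lemma A.3 and nonexpansiveness, the second part maps $\theta$ to $\beta\beta'\theta+O(Rm^{-3K}+m^C)$. The stage therefore ends, with the line at rest, within

$$CJ/R\le C(R_+-R)/m \tag{A12}$$

of $R_+\beta$.

Now start from any $\|\theta_t\|\le M$. Require $O(\log M)$ inputs to lie within $M^{-2}$ of the $d$-periodic sequence $1,0,\dots,0$, each period of which has transition matrix $(1-\mu)I$. Then bring the line to rest, keeping the noise bounded by $2\sigma$ throughout. This has probability at least $\exp(-C\log^2M)$ and leaves $\|\theta\|\le\sqrt M$.

Next run successive stages, beginning at $R=\sqrt M$ and replacing $R$ by $R_+$ each time. Stop at the first radius $R_*\ge M(1+C_1/m)$. The radii are deterministic, and the stages are independent events concerning only the data.

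By nonexpansiveness and (A12), the final state is within $2\sqrt M+CM/m$ of $R_*\beta$. For a large enough constant $C_1$, its norm exceeds $M$. Multiplying the bounds (A11), and using the monotonicity of $\lambda$, gives probability at least $\exp[-\Psi(M)-CM^2m^{-1}\log M]$. □

### Proof of Theorem 2.1

Take $\eta=\nu/4$. A union bound in (A6), and repeated trials of length $N$ in (A10), give

$$P(\tau_M\le k)\le k\exp[-\Psi(M)+M^{2-\eta}],\qquad E\tau_M\le\exp[\Psi(M)+M^{2-\eta}]. \tag{A13}$$

This proves (2.1). It also shows that $P(|\log\tau_M-\Psi(M)|>2M^{2-\eta})$ is summable over integers $M$. The almost sure statement follows from the Borel–Cantelli lemma, monotonicity, and $\Psi(M+1)-\Psi(M)=O(M\log M)$.

For the tail probability, (A6) is the upper bound. It also gives $P(\|\theta_{k-N}\|\le M)\ge1/2$, and then (A10) gives the lower bound. □

### Proof of Theorem 2.3

Let $N_1=\exp[\Psi(M)+2M^{2-\eta}]$. By (A13), $P(\tau_M>N_1)\to0$.

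By (1.2), $\sum n_k^2\ge M^2/(2\kappa)$ over the final climb. Fix $\varepsilon\in(0,1)$, and suppose that $\tau_M\le N_1$ and that the climb has at most $M^{2-\varepsilon}$ steps. By Hölder's inequality, some window of length $\lfloor M^{2-\varepsilon}\rfloor$ starting before $N_1$ then has

$$\sum|n_k|^p\ge cM^{2+\varepsilon(p/2-1)}.$$

By Assumption 2 and Markov's inequality, this has probability at most

$$N_1\exp\left[CM^2-cM^{2+\varepsilon(p/2-1)}\right]\to0.$$

Taking $\varepsilon=\delta$ proves the first assertion.

If $\tau_M\le N_1$, then some $\mathcal E(j,J)$ with $j\le N_1$ occurs for which the final climb consists, apart from $O(m)$ steps, of the last $J'$ interior blocks, for some $J'\le J$. Apply Markov's inequality to (A5), and sum over $j$, $J$ and $J'$. With probability tending to one, $h_\delta Z\le4M^{2-\eta}$ for all such triples for which $\mathcal E(j,J)$ occurs.

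The number of irregular times in the climb is therefore at most $\delta$ times its length, plus $O(M^{2-\eta})$. Taking $\varepsilon=\eta/2$ above, the irregular fraction is at most $2\delta$ with probability tending to one. A time which is $\delta'$-regular for some $\delta'<\delta$ is also $\delta$-regular. Applying the argument with arbitrarily small $\delta'$ completes the proof. □

### Proof of Theorem 2.4

Condition on the input. For a unit vector $v$, put $v_0=v$ and

$$v_{j+1}=(I-\mu X_{k-1-j}X_{k-1-j}')v_j,\qquad\alpha_j=\mu X_{k-1-j}'v_j .$$

Then

$$v'\theta_k=v_k'\theta_0+\sum_{j<k}\alpha_jn_{k-1-j}.$$

As in [1, Lemma A.1], we have $\|v_{j+1}\|^2\le\|v_j\|^2-\alpha_j^2/\kappa$. Also $\alpha_j^2\le\mu^2d\|v_j\|^2$.

Choose any increasing sequence of indices, and let $s_r$ be the sum of $\alpha_j^2$ over the first $r$ of them. Then

$$s_{r+1}\le s_r+\mu^2d(1-s_r/\kappa)=(1-\mu d)^2s_r+\mu^2d.$$

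Thus $\{\alpha_j^2\}$ is weakly majorized by $\{\mu^2d(1-\mu d)^{2j}\}$. Since $q\ge2$, it follows that $\|\alpha\|_2^2\le\kappa$ and $\|\alpha\|_q\le D$. We claim that, uniformly over such weights,

$$P\Big(\Big|\sum\alpha_jn_j\Big|>x\Big)\le\exp[-(1+o(1))(x/bD)^\gamma]\qquad(x\to\infty). \tag{A14}$$

For gaussian noise this is immediate. For $\gamma<2$ we use the following inequality [14, Theorem 3.1]. If the $n_j$ are i.i.d. and centred, with $E\exp(t|n_j|^\gamma)<\infty$ for some $t>0$, then for all weights $w$,

$$P\Big(\Big|\sum w_jn_j\Big|>x\Big)\le2\exp\left[-c\min\{x^2/\|w\|_2^2,\ x^\gamma/\|w\|_q^\gamma\}\right].$$

The weights with $|\alpha_j|\le\delta$ have $\ell^q$ norm at most $\delta^{1-2/q}\kappa^{1/q}$. Given $\varepsilon>0$, we can therefore choose $\delta$ so that their contribution exceeds $\varepsilon x$ with probability at most $\exp[-2(x/bD)^\gamma]$ for large $x$.

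At most $\kappa/\delta^2$ weights remain. Their contribution is at most $D(\sum|n_j|^\gamma)^{1/\gamma}$. Since $E\exp(t|n/b|^\gamma)<\infty$ for $t<1$, it exceeds $(1-\varepsilon)x$ with probability at most $\exp[-(1+o(1))((1-\varepsilon)x/bD)^\gamma]$. This proves (A14).

A fine finite net of directions $v$ and a union bound over time now give $\log E\tau_M\ge(1+o(1))(M/bD)^\gamma$.

Conversely, take $v=\mathbf 1/\sqrt d$ and $\varepsilon>0$. Choose a finite vector $\xi=(\xi_0,\dots,\xi_{r-1})$, with $\xi_j(1-\mu d)^j>0$ for each $j$, such that

$$\mu\sqrt d\sum_j(1-\mu d)^j\xi_j>1,\qquad\sum_j|\xi_j|^\gamma\le(1+\varepsilon)D^{-\gamma}.$$

For $\gamma>1$ this is possible by the duality of $\ell^\gamma$ and $\ell^q$. For $\gamma\le1$ one entry suffices.

With a positive probability independent of $M$, the last $r+d-1$ inputs are so close to $1$ that $\alpha_j\xi_j>0$ for $j<r$ and $\sum_{j<r}\alpha_j\xi_j>1$. Given the input, the rest of $v'\theta_k$ is independent of the last $r$ noise samples. Depending on its sign, require either that all $n_{k-1-j}/\xi_j>M$ or that all $n_{k-1-j}/\xi_j<-M$. Then $\|\theta_k\|>M$.

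By symmetry, this has conditional probability at least $\exp[-(1+\varepsilon+o(1))(M/bD)^\gamma]$. Repeated trials of length $r+d-1$ give the matching upper bound on $E\tau_M$. □

## REFERENCES

[1] R.R. Bitmead, B.D.O. Anderson and L. Guo, "Distributional properties of adaptive estimators", IFAC Workshop on Robust Adaptive Control, Newcastle, 1988.

[2] W.A. Sethares, D.A. Lawrence, C.R. Johnson, Jr. and R.R. Bitmead, "Parameter drift in LMS adaptive filters", IEEE Trans. Acoust. Speech Signal Process., Vol.34, 1986, pp.868–879.

[3] M. Cottrell, J-C. Fort and G. Malgouyres, "Large deviations and rare events in the study of stochastic algorithms", IEEE Trans. Auto. Control, Vol.28, 1983, pp.907–920.

[4] A. Durmus, E. Moulines, A. Naumov, S. Samsonov, K. Scaman and H.-T. Wai, "Tight high probability bounds for linear stochastic approximation with fixed stepsize", Advances in Neural Information Processing Systems, Vol.34, 2021.

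[5] I. Merad and S. Gaïffas, "Convergence and concentration properties of constant step-size SGD through Markov chains", arXiv:2306.11497, 2023.

[6] M. Gürbüzbalaban, U. Şimşekli and L. Zhu, "The heavy-tail phenomenon in SGD", Proc. 38th Int. Conf. Machine Learning, 2021.

[7] X. Li, Q. Lei, Z. Wei and W.B. Wu, "Exact tail laws for nonlinear SGD with infinite-variance gradients", arXiv:2610.23750, 2026.

[8] C.M. Goldie and R. Grübel, "Perpetuities with thin tails", Adv. Appl. Probab., Vol.28, 1996, pp.463–480.

[9] P. Hitczenko and J. Wesołowski, "Perpetuities with thin tails revisited", Ann. Appl. Probab., Vol.19, 2009, pp.2080–2101.

[10] B. Kołodziejek, "On perpetuities with light tails", Adv. Appl. Probab., Vol.50, 2018, pp.1119–1154.

[11] A.H. Sayed and M. Rupp, "Error-energy bounds for adaptive gradient algorithms", IEEE Trans. Signal Process., Vol.44, 1996, pp.1982–1989.

[12] K. Mahler, "An application of Jensen's formula to polynomials", Mathematika, Vol.7, 1960, pp.98–100.

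[13] U. Grenander and G. Szegő, Toeplitz Forms and Their Applications, University of California Press, 1958.

[14] A.K. Kuchibhotla and A. Chakrabortty, "Moving beyond sub-Gaussianity in high-dimensional statistics: applications in covariance estimation and linear regression", Information and Inference, Vol.11, 2022, pp.1389–1456.
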